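\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pv}{\widehat{v}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\cK}{\mathcal{K}}

\allowdisplaybreaks

\title{\bf Randomized multi-parameter auctions with revenue guarantees\\ when only some predictions are right}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study revenue extraction from $n$ agents with arbitrary non-negative valuations in any finite downward-closed environment, such as a combinatorial auction. The seller has a predicted valuation for every agent. For an unknown set of agents the prediction is valid, meaning that it is exact or a pointwise underestimate. The other predictions can be arbitrarily wrong. We present an auction that is truthful in expectation and whose expected revenue is an $\Omega(1/\log\log n)$-fraction of the optimal predicted welfare of the agents with valid predictions, computed as if all other agents were absent. No bound on the valuations, the errors, or the number of wrong predictions is needed. To our knowledge, the best fraction implied by earlier work for combinatorial auctions is $\Omega(1/\log n)$ in terms of $n$, and we show that auctions which only drop agents from a welfare-maximizing allocation cannot beat it. We also obtain guarantees in which each agent is discounted according to her own prediction error only. Our auction is not computationally efficient.
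\end{abstract}

\section{Introduction}
We ask how much revenue a seller can obtain from predictions about her buyers when she does not know which predictions to trust. With exact knowledge of the valuations, she could collect the optimal social welfare as revenue. The literature on {\em learning-augmented auctions} tries to approach this ideal using forecasts that may be wrong.

\citet{CK24} study the sale of one item when a prediction of the highest valuation is available. For a natural class of randomized auctions, they determine which fractions of the highest valuation can be guaranteed when the prediction is correct ({\em consistency}) and when it is not ({\em robustness}). They ask what happens in more general single-parameter environments.

A larger market comes with one prediction per agent, and some of these will be wrong. A guarantee that needs all of them to be correct is then of little use. The seller would like wrong predictions to do no harm to the revenue available from the remaining agents. Let us call a prediction {\em valid} if it never overestimates the agent's value. Our benchmark is the optimal predicted welfare in the market that contains only the agents with valid predictions. It is at least the optimal welfare of the agents whose predictions are exact.

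In downward-closed single-parameter environments, this benchmark is easy to collect. The seller discards the agents who bid below their predictions, selects a feasible set of maximum predicted welfare among the rest (breaking ties in a fixed order), and charges the predicted values. The same rule is not truthful when agents have values for many bundles. An agent with an invalid prediction will imitate a valid one if she likes the bundle she would then receive. That bundle depends, in turn, on which other agents choose to imitate.

The usual way to obtain truthfulness for general valuations is to start from the welfare-maximizing allocation and use the predictions to raise the VCG payments. However, agents about whom the seller knows nothing can then displace the agents whom she knows well, while paying very little. We will see that this approach loses a factor of $\Omega(\log n)$. The question is whether any truthful auction can do substantially better.

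\subsection{Our contribution}
We answer this question affirmatively. For every finite downward-closed environment, we design an auction that is truthful in expectation and extracts an $\Omega(1/\log\log n)$-fraction of the benchmark, for arbitrary non-negative valuations and predictions (Theorem~\ref{thm:main}). The fraction does not depend on the number of items, the range of the values, or the invalid predictions.

The proof has two parts. First, we give a truthful auction for the case in which each agent has a single relevant price. It maximizes a weighted sum of logarithms of values, and its revenue pays for the displacement caused by unknown agents. A prediction, though, suggests different prices for different bundles, and the right price for an agent depends on which other predictions are valid. We therefore allow an agent's price to depend on the winners at much higher prices, and use random perturbations to keep the auction truthful.

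Second, we learn the prices from a random sample of the agents. There can be far too many allocations for the sample to identify a good one. We prove that it can nevertheless identify good prices. Within each group of nearby prices, either randomly assigned prices already work, or the sample reveals a good set of candidates for one price, and reserving these candidates costs little at the lower prices.

As an application, we obtain guarantees in which every agent contributes according to her own error (Corollary~\ref{cor:error}). The discount is polylogarithmic in the error if her prediction is right up to a scalar, and polynomial otherwise. Finally, we show that a logarithmic loss is unavoidable for auctions based on the welfare-maximizing allocation, and for all auctions if validity is judged bundle by bundle (Theorem~\ref{thm:lower}). Our results concern existence: the constants are large and the auctions use exhaustive optimization. We do not know whether the factor $\log\log n$ is necessary.

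\subsection{Related work}
Single-item auctions with predictions and the highest valuation as revenue benchmark are studied by \citet{XL22} and \citet{CK24}. \citet{LWZ24} combine perfect consistency with constant robustness against prior-free benchmarks in several single-parameter environments. See also the recent work of \citet{SSPS26} on price predictions.

The closest multi-parameter model is that of \citet{BPS23}. They allow very general side information, bound both welfare and revenue, and build on weakest-type VCG payments. Their main guarantees are stated in terms of the welfare-maximizing allocation of the whole market. Our benchmark instead re-optimizes after the agents with invalid predictions are removed. This way of measuring robustness follows \citet{ADK20}, who consider single-parameter Bayesian auctions in which only some priors are correct. Without predictions, \citet{MV08} extract, in combinatorial auctions with $m$ items, an $\Omega(1/\log\min\{n,m\})$-fraction of the optimal welfare of all agents but the top one. Mixing their auction with posted prices gives the same fraction of our benchmark. This is the best earlier bound that we know.

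We use several known ideas. Implementing a logarithmic objective by withholding part of each agent's allocation is due to \citet{CGG13}, in a setting without money. Estimating a revenue target from a random half of the agents comes from \citet{GHKSW06}, and serving only agents who cannot change a computed quantity resembles the cross-checking of \citet{HH13}. Our perturbations are in the spirit of \citet{MVV87} and \citet{KV05}. The candidate sets are inspired by hypergraph containers \citep{BMS15,ST15} and by arguments that hide a structured set in a sparse random set \citep{ALWZ21,PP24}. We analyze them with the PAC-Bayesian method \citep{M99}.

\section{Preliminaries}\label{sec:prelim}
There are $n$ agents. Agent $i$ has a finite set of {\em options}, which includes a null option $\emptyset$. An {\em environment} is a set of feasible {\em allocations} $a=(a_1,\dots,a_n)$, where $a_i$ is an option of agent $i$. It is {\em downward-closed}: replacing any coordinate of an allocation by $\emptyset$ gives an allocation. We assume that every option appears in some allocation. In a combinatorial auction, the options are bundles and the allocations are tuples of disjoint bundles.

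Agent $i$ has a private {\em valuation} $v_i$, which maps her options to non-negative reals and satisfies $v_i(\emptyset)=0$. She maximizes her expected value minus her expected payment. As in \citet{CK24}, a randomized auction is {\em DSIC} if, whatever the others report, truthful reporting maximizes each agent's expected utility and makes it non-negative. Expectations are over the coins of the auction only, and {\em revenue} means expected total payment.

The seller has a {\em prediction} $\pv_i$ for each agent, which is itself a valuation. Let
\begin{align*}
T=\{i: v_i(o)\geq \pv_i(o)\text{ for all options }o\}
\qquad\text{and}\qquad
\OPT(X)=\max_a\sum_{i\in X}\pv_i(a_i).
\end{align*}
Thus, $T$ is the set of agents with valid predictions, and our benchmark is $\OPT(T)$. We write $\log$ for the binary logarithm and $\ln_+x=\ln\max\{1,x\}$.

We need two standard facts about finite probability spaces. The first is the change-of-measure inequality: for distributions $Q,\mu$ and any real function $f$,
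\begin{align}\label{eq:dv}
\E_Q[f]\leq \KL(Q\|\mu)+\ln\E_\mu[e^f],
\end{align}
where $\KL$ denotes relative entropy. The second is the convex distance inequality of \citet[Theorem 4.1.1]{T95}. For a non-empty subset $\mathcal{Y}$ of a product space, let $d(x,\mathcal{Y})$ be the supremum of $\min_{y\in\mathcal{Y}}\sum_{i:x_i\neq y_i}\beta_i$ over non-negative vectors $\beta$ of Euclidean norm $1$. If $X$ has independent coordinates, then $\Pr[X\in\mathcal{Y}]\cdot\Pr[d(X,\mathcal{Y})\geq r]\leq e^{-r^2/4}$ for all $r\geq0$. We use it in the following form.

\begin{lemma}\label{lem:conc}
Let $\Psi_c(x)=\max_{K\in\cK}\{b(K)+c\sum_i f_{K,i}(x_i)\}$, where $\cK$ is finite, $b$ is arbitrary, and all $f_{K,i}$ take values in $[0,w]$. Let $X$ and $Y$ have the same product distribution; they may depend on each other. For $0\leq c<c'\leq1$ and $t>0$,
\begin{align*}
\Pr[\Psi_c(X)\geq\Psi_{c'}(Y)+t]\leq4\exp\left(-\frac{(c'-c)\,t}{4w}\right).
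\end{align*}
\end{lemma}

\begin{proof}
Let $0\leq c_1<c_2\leq1$ and suppose that $\mathcal{Y}=\{y:\Psi_{c_2}(y)\leq m\}$ is non-empty. Given $x$, let $K$ attain $\Psi_{c_1}(x)$, and set $z=\sum_if_{K,i}(x_i)$ and $d=d(x,\mathcal{Y})$. The vector $(f_{K,i}(x_i))_i$ has norm at most $\sqrt{wz}$, so some $y\in\mathcal{Y}$ satisfies $\sum_if_{K,i}(y_i)\geq z-d\sqrt{wz}$. Hence,
\begin{align*}
m\geq\Psi_{c_1}(x)+(c_2-c_1)z-d\sqrt{wz}\geq\Psi_{c_1}(x)-\frac{d^2w}{4(c_2-c_1)}.
\end{align*}
Talagrand's inequality gives $\Pr[\Psi_{c_2}\leq m]\cdot\Pr[\Psi_{c_1}\geq m+r]\leq e^{-(c_2-c_1)r/w}$ for all $m$ and all $r>0$. Now let $m$ be a median of $\Psi_{(c+c')/2}(X)$. Applying this bound twice shows that each of the events $\Psi_c(X)\geq m+t/2$ and $\Psi_{c'}(Y)\leq m-t/2$ has probability at most $2e^{-(c'-c)t/(4w)}$.
\end{proof}

\section{A revenue guarantee that survives wrong predictions}\label{sec:main}
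This section establishes our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every finite downward-closed environment with $n\geq4$ agents and all predictions $\pv_1,\dots,\pv_n$, there is a randomized DSIC auction whose revenue, on every valuation profile, is at least
$$\frac{c}{\log\log n}\cdot\OPT(T).$$
\end{theorem}

Section~\ref{subsec:policies} introduces pricing policies and states two lemmas about them. We prove these in Sections~\ref{subsec:auction} and~\ref{subsec:learn} and combine them in Section~\ref{subsec:assemble}. Applications follow in Section~\ref{subsec:appl}.

\subsection{Pricing policies}\label{subsec:policies}
Until Section~\ref{subsec:assemble}, we fix a public revenue target $B>0$ and assume that $n$ exceeds a sufficiently large absolute constant. A valuation is {\em bounded} if all its values are at most $B$. We use the parameters
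\begin{align*}
h=2\lceil\log n\rceil,\quad\lambda=\lceil8\log h\rceil,\quad\Lambda=2^\lambda\geq h^8,\quad
\delta=\frac1h,\quad\tau=\frac{1}{512\ln h},\quad\alpha=\frac{\tau}{10}.
\end{align*}
For large $n$, they satisfy $\ln(nh+1)\leq h$, $\delta<\tau$, $\tau+\lambda\delta\leq1/6$, and $\alpha\leq1/(8\lambda)$.

The {\em levels} are the integers $k\in\{0,\dots,h-1\}$, and level $k$ has {\em price} $w_k=B/2^k$. A {\em schedule} is a sequence $J_1,\dots,J_L$ of non-empty sets of levels, called {\em stages}, such that every price in $J_j$ is at least $\Lambda$ times every price in $J_{j+1}$. Clearly, $L\leq h$. Let $\bar w_j$ be the highest price in $J_j$.

A {\em labeling} for stage $j$ is a set of pairs $(i,k)$ with distinct agents $i$ and with $k\in J_j$. Its {\em weight} $w(\cdot)$ is the sum of the prices $w_k$ over its pairs. A {\em pattern} of length $j$ is a sequence $(K_1,\dots,K_j)$ of labelings for the first $j$ stages, on disjoint sets of agents and of total weight at most $B$. It is {\em complete} if $j=L$. A pattern of length $j-1$ has at most $B/(\Lambda\bar w_j)$ pairs, chosen from $nh$ possible ones. Therefore, for $1\leq j\leq L$,
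\begin{align}\label{eq:count}
\ln\big(\text{number of patterns of length }j-1\big)\leq\frac{hB}{\Lambda\bar w_j}.
\end{align}

A pattern is {\em plausible} if some allocation $a$ has $\pv_i(a_i)\geq w_k$ for all its pairs $(i,k)$. It is {\em affordable} if the same holds with $v_i$ in place of $\pv_i$. Deleting pairs preserves both properties, and a plausible pattern with all its agents in $T$ is affordable.

A {\em policy} $A$ assigns to every pattern $P$ of length $j-1<L$ a labeling $A(P)$ for stage $j$. We require that no agent of $A(P)$ appears in $A(P')$ for a proper prefix $P'$ of $P$. Intuitively, $A(P)$ lists the next candidates and their prices when the earlier winners are $P$, and nobody is a candidate twice. A complete pattern $K$ {\em follows} the policy if $K_j\subseteq A(K_1,\dots,K_{j-1})$ for all $j$. Let $\val(A)$ be the maximum weight of an affordable complete pattern that follows $A$.

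\begin{lemma}\label{lem:auction}
For every schedule and every policy $A$, there is a DSIC auction whose revenue is at least $\val(A)/e-2B/h$ whenever all valuations are bounded. Agents who appear in no labeling $A(P)$ are never served or charged.
\end{lemma}

\begin{lemma}\label{lem:learn}
Consider a schedule in which every stage consists of $\lambda$ consecutive levels and $\bar w_1\leq B/\Lambda$. There is a randomized procedure that samples agents independently of the reports, observes only which sampled agents belong to $T$, and returns a policy $A$ involving no sampled agent, such that
$$\E[\val(A)]\geq\frac{\alpha}{4}\cdot V-\frac{38B}{h}.$$
Here, $V$ is the maximum weight of a plausible complete pattern with all its agents in $T$.
\end{lemma}

\subsection{Proving Lemma~\ref{lem:auction}}\label{subsec:auction}

\paragraph{The auction.} Draw $s\in[1,\infty)$ with density $1/s^2$ and set $\pi_k=s\cdot w_k/e$. Independently, for each pattern $P$ of length $j\in\{1,\dots,L-1\}$, draw an exponential random variable $\xi_P$ with mean $h^4\bar w_{j+1}$. For a complete pattern $K$, let $\xi(K)$ be the sum of these variables over its prefixes.

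Given bounded reports $v$, a complete pattern $K$ that follows the policy and an allocation $a$ receive the {\em score}
\begin{align}\label{eq:score}
\xi(K)+\sum_{(i,k)\in K}w_k\cdot\ln_+\frac{v_i(a_i)}{\pi_k}.
\end{align}
Since $w_k\geq B/2^{h-1}$, the term of $(i,k)$ lies in $[0,hw_k]$. We {\em select} $K$ and $a$ of maximum score, breaking ties in a fixed order. Agent $i$ is a {\em winner} if $(i,k)\in K$ for some $k$ and $v_i(a_i)>\pi_k$.

Agent $i$ is {\em eligible} if all other reports are bounded and, as her own report ranges over all bounded valuations, exactly one level $k$ occurs for her in the selected patterns. (She may also be absent from some of them.) Eligibility and $k$ do not depend on her actual report. Agents who are not eligible receive and pay nothing.

Consider an eligible agent $i$ with level $k$, and compute the scores as if she reported zero. Let $Z^-$ be the maximum score, and let $Z^-_o$ be the maximum subject to $(i,k)\in K$ and $a_i=o$. Define
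$$q(o)=\exp\left(\frac{Z^-_o-Z^-}{w_k}\right)\in(0,1].$$
Her {\em menu} allows her to leave, or to pay $\pi_k$ for a lottery that gives an option $o$ of her choice with probability $q(o)$ and nothing otherwise. If her report is bounded, she buys the lottery for $a_i$ when she is a winner, and leaves otherwise. If her report is not bounded, she gets a menu entry that is best for her report.

The outcome is feasible. With bounded reports, each agent receives either her part of $a$ or nothing. If some report is not bounded, at most one agent is eligible. Agents who appear in no labeling $A(P)$ are never eligible.

\paragraph{Incentives.} The menu does not depend on the agent's report, so it suffices to show that a bounded report $v_i$ gets an entry that is best for $v_i$. Let $Z\geq Z^-$ be the maximum score under this report. For each option $o$ we have $Z\geq Z^-_o+w_k\ln_+(v_i(o)/\pi_k)$, and so
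\begin{align}\label{eq:ic}
q(o)\cdot v_i(o)-\pi_k\leq\pi_k\left(e^{(Z-Z^-)/w_k}-1\right).
\end{align}
If she is a winner, her level is $k$ by eligibility, and thus $Z\leq Z^-_{a_i}+w_k\ln(v_i(a_i)/\pi_k)$. Then (\ref{eq:ic}) is an equality for $o=a_i$, and its right-hand side is non-negative. If she is not a winner, she adds nothing to the selected score. Then $Z=Z^-$, and (\ref{eq:ic}) shows that leaving is optimal. Hence, the auction is DSIC.

\paragraph{Winners are almost always eligible.} Fix bounded valuations and $s$. Call the selected pattern $K$ {\em isolated} if, for each $j\in\{1,\dots,L-1\}$, every score attained with a different prefix of length $j$ is smaller than the maximum by more than $2h\bar w_{j+1}$.

Fix $j$ and condition on the variables $\xi$ for all other lengths. The best score with prefix $P$ is then $\xi_P$ plus a constant. An exponential variable with mean $\theta$ satisfies $\Pr[\xi>x+\Delta]\geq e^{-\Delta/\theta}\Pr[\xi>x]$ for all real $x$ and all $\Delta\geq 0$. Apply this to each $\xi_P$, conditioned on the others, and sum over $P$. We get that the best prefix leads by more than $2h\bar w_{j+1}$ with probability at least $e^{-2/h^3}$. So $K$ is isolated with probability at least $1-2/h^2$.

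If $K$ is isolated, every agent $i$ in $K$ is eligible. Otherwise, another bounded report of $i$ leads to a selected pattern $K'$ that gives her a different level. Let $j$ be the first stage in which $K$ or $K'$ contains her. If the two patterns had the same prefix $P$ of length $j-1$, she would appear in $A(P)$. This would fix her level in stage $j$ and exclude her from all later stages of both patterns, which is impossible. So the prefixes differ, and isolation gives a score gap of more than $2h\bar w_j$. But her report changes each of the two scores by at most $h\bar w_j$, a contradiction.

\paragraph{Revenue.} Fix all the variables $\xi_P$. Let $Z(s)$ be the maximum score, and let $g(s)\leq B$ be the sum of the prices $w_k$ of the winners. As a function of $\ln s$, the score $Z$ is a maximum of finitely many continuous piecewise linear functions, and its slope is $-g(s)$ almost everywhere. Thus,
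$$\int_1^{e^h}\frac{g(s)}{s}\ud s=Z(1)-Z(e^h).$$
At $s=1$, a pair $(i,k)$ with $v_i(a_i)\geq w_k$ adds at least $w_k$ to (\ref{eq:score}), so $Z(1)\geq\val(A)$. At $s=e^h$, every $\pi_k$ is at least $B$, so $Z(e^h)\leq\max_K\xi(K)$. The expected maximum of $N$ independent exponential variables with mean $\theta$ is at most $\theta(1+\ln N)$. Using (\ref{eq:count}) and $\bar w_j\leq B/\Lambda$ for $j\geq2$, we obtain
$$\E[Z(e^h)]\leq\sum_{j=2}^Lh^4\bar w_j\left(1+\frac{hB}{\Lambda\bar w_j}\right)\leq\frac{2h^6B}{\Lambda}\leq\frac{2B}{h^2}.$$
When the selected pattern is isolated, the total payment is $s\cdot g(s)/e$. The revenue is therefore at least
$$\int_1^{e^h}\frac{s}{e}\left(\E[g(s)]-\frac{2B}{h^2}\right)\frac{\ud s}{s^2}\geq\frac1e\left(\val(A)-\frac{2B}{h^2}-\frac{2B}{h}\right)\geq\frac{\val(A)}{e}-\frac{2B}{h}.$$
This proves Lemma~\ref{lem:auction}.

\subsection{Proving Lemma~\ref{lem:learn}}\label{subsec:learn}
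Independently, put each agent in at most one of the following sets: $S_0$ or $S_1$ with probability $1/4$ each, $R$ with probability $(1-\lambda\delta)/4$, and $D_k$ with probability $\delta/4$ for each level $k$. The sampled agents are those in $S_0\cup S_1$. The procedure knows all these sets, as well as $T_0=T\cap S_0$ and $T_1=T\cap S_1$. We use $T_0$ to estimate the worth of later stages and $T_1$ to choose the candidates for the current stage.

For a plausible pattern $P$ and $r\in\{0,1\}$, let $U_r(P)$ be the maximum weight that can be added to $P$ by extending it to a plausible complete pattern with agents from $T_r$. In particular, $0\leq U_r(P)\leq B$, and $U_r(P)=0$ if $P$ is complete.

\paragraph{One stage.} Fix a plausible pattern $P$ of length $j-1<L$. The following notation depends on $P$, and all labelings are for stage $j$. Let $\cK$ be the family of labelings $K$ for which $(P,K)$ is a plausible pattern. Define $b(K)=\alpha\cdot U_0(P,K)$. The family $\cK$ is closed under deleting pairs, and deletions do not decrease $b$. For a labeling $X$, let
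$$\phi_c(X)=\max_{K\in\cK}\{c\cdot w(K\cap X)+b(K)\},$$
and abbreviate $\phi=\phi_{1/2}$. The goal for this stage is
$$\Gamma=\max\{\alpha\cdot w(K)+b(K):K\in\cK\text{ and all agents of }K\text{ are in }T_1\}.$$

Let $\mu$ be the distribution of the random labeling $W$ in which each agent of $T_1$ independently gets each level of $J_j$ with probability $\delta$, and no level otherwise. Let $W_{-i}$ denote $W$ without the pair of agent $i$, if there is one. For every agent $i$, sampled or not, and every $k\in J_j$, define
$$m_{i,k}(W)=\phi(W_{-i}\cup\{(i,k)\})-\phi(W_{-i})\in[0,w_k/2].$$
The {\em container} $C_k(W)$ consists of the agents $i$ who have no level in $W$ and satisfy $m_{i,k}(W)\geq w_k/4$. It can be computed without any report from outside the sample.

The procedure has $\lambda+1$ {\em modes}. In mode $k\in J_j$, it offers level $k$ to the agents of $C_k(W)\cap R$. Writing $C=C_k(W)$, we define the estimated and the actual quality of this choice as
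\begin{align*}
\est_k(W)&=\phi\big((C\cap T_1)\times\{k\}\big)-\frac{4w_k}{\Lambda}\,|C\cap T_1|,\\
\act_k(W)&=\phi_1\big((C\cap T\cap R)\times\{k\}\big)-\frac{2w_k}{\Lambda}\,|C\cap T\cap R|.
\end{align*}
The subtracted terms pay for excluding these agents from later stages. In the additional mode $\star$, the procedure uses the random labeling $D=\bigcup_{k\in J_j}(D_k\times\{k\})$. Let $D_T$ be the restriction of $D$ to $T$, and define
$$\est_\star(W)=\phi(W),\qquad\act_\star(W)=\phi_1(D_T),\qquad w_\star=\bar w_j.$$

The next lemma is the main step. Some mode has high estimated quality under a distribution that is close to $\mu$ in relative entropy. This closeness will prevent overfitting.

\begin{lemma}\label{lem:container}
Given $P$, $T_0$, and $T_1$, one can choose a mode $k\in J_j\cup\{\star\}$ and a distribution $Q$ over labelings of agents in $T_1$ such that
$$\E_Q[\est_k(W)]-32\,w_k\cdot\KL(Q\|\mu)\geq\Gamma-B/h^2.$$
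\end{lemma}

\begin{proof}
If $\E_\mu[\phi(W)]\geq\Gamma$, choose mode $\star$ and $Q=\mu$. So assume that $\E_\mu[\phi(W)]<\Gamma$. Let $K^*$ attain $\Gamma$, and let $I_k$ be the set of agents who have level $k$ in $K^*$.

We plant $K^*$ in $W$ one level at a time, starting from the highest price. For $k\in J_j$ and $\theta\in[\delta,\tau]$, let $Q_{k,\theta}$ be the product distribution obtained from $\mu$ as follows. An agent in $I_{k'}$ with $k'<k$ gets level $k'$ with probability $\tau$, and an agent in $I_k$ gets level $k$ with probability $\theta$. These increases are taken from the probability of having no level, which remains at least $5/6$.

Let $F_k(\theta)$ be the expectation of $\phi(W)$ under $Q_{k,\theta}$. For consecutive levels of the stage, $F_k(\tau)=F_{k+1}(\delta)$. The planting starts from $\E_\mu[\phi(W)]<\Gamma$ and ends at a value of at least
$$\frac{\tau}{2}\,w(K^*)+b(K^*)=\Gamma+\frac{2\tau}{5}\,w(K^*).$$
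By the mean value theorem, there are $\theta_k\in[\delta,\tau]$ with $\sum_kF_k'(\theta_k)\geq\frac25w(K^*)$. Set $Q_k=Q_{k,\theta_k}$. Differentiating with respect to each agent's probability gives
$$F_k'(\theta_k)=\sum_{i\in I_k}\E_{Q_k}[m_{i,k}]\leq\frac{w_k}{4}\sum_{i\in I_k}\left(1+\Pr_{Q_k}[m_{i,k}\geq w_k/4]\right).$$
It follows that $\sum_kw_k\sum_{i\in I_k}\Pr_{Q_k}[m_{i,k}\geq w_k/4]\geq\frac35w(K^*)$. The variable $m_{i,k}$ is independent of the level of $i$. Hence, the numbers $g_k=w_k\cdot\E_{Q_k}|I_k\cap C_k(W)|$ satisfy
\begin{align}\label{eq:gain}
\sum_kg_k\geq\frac56\cdot\frac35\,w(K^*)=\frac{w(K^*)}{2}.
\end{align}

Each agent whose distribution was changed adds at most $\tau\ln(1/\delta)=1/512$ to the relative entropy. Since prices halve from one level to the next,
\begin{align}\label{eq:cost}
\sum_k32\,w_k\cdot\KL(Q_k\|\mu)\leq\frac{1}{16}\sum_{k'}|I_{k'}|\sum_{k\geq k'}w_k\leq\frac{w(K^*)}{8}.
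\end{align}
By (\ref{eq:gain}) and (\ref{eq:cost}), one of the $\lambda$ levels $k$ has
$$\frac{g_k}{2}-32\,w_k\cdot\KL(Q_k\|\mu)\geq\frac{w(K^*)}{8\lambda}\geq\alpha\cdot w(K^*).$$
Choose this mode and $Q=Q_k$. Using $K^*$ in the definition of $\phi$, the first term of $\est_k$ has expectation at least $g_k/2+b(K^*)\geq\Gamma+32\,w_k\cdot\KL(Q\|\mu)$.

It remains to bound the second term. Under $Q$, each $i\in T_1$ gets level $k$ with probability at least $\delta$, independently of $m_{i,k}$. Therefore,
$$\E_Q|C_k(W)\cap T_1|\leq\frac1\delta\cdot\E_Q\big|\{i:(i,k)\in W\text{ and }m_{i,k}(W)>0\}\big|.$$
Every pair counted on the right belongs to every labeling that attains $\phi(W)$, since removing it from $W$ decreases $\phi$. There are thus at most $B/w_k$ such pairs. The term subtracted in $\est_k$ has expectation at most $4hB/\Lambda\leq B/h^2$.
\end{proof}

\paragraph{The sample is representative.} We next relate estimated and actual quantities for all patterns at once.

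\begin{lemma}\label{lem:general}
With probability at least $1-1/h$ over the random sets, the following inequalities hold for every $j\in\{1,\dots,L\}$, every plausible pattern $P$ of length $j-1$, every mode $k$, and every distribution $Q$ over labelings of agents in $T_1$:
\begin{align}
|U_0(P)-U_1(P)|&\leq2B/h^2,\label{eq:close}\\
\E_Q[\act_k(W)]&\geq\E_Q[\est_k(W)]-32\,w_k\cdot\KL(Q\|\mu)-32B/h^2.\label{eq:pac}
\end{align}
\end{lemma}

\begin{proof}
Fix $j$ and let $M=B/\bar w_j\geq h^8$. By (\ref{eq:count}), there are at most $\exp(M/h^7)$ choices for $P$. Fix one.

Because plausibility survives deletions, $U_r(P)$ is the maximum, over all plausible completions of $P$, of the weight of the added pairs whose agents are in $T_r$. These pairs have prices at most $\bar w_j$, and $T_0$ and $T_1$ have the same product distribution. Apply Lemma~\ref{lem:conc} in both directions, with $b=0$, $c=1-1/h^2$, $c'=1$, and $t=B/h^2$. As $U_r(P)\leq B$, inequality (\ref{eq:close}) fails with probability at most $8\exp(-M/(4h^4))$.

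For (\ref{eq:pac}), we claim that, over both the random sets and $W\sim\mu$,
\begin{align}\label{eq:moment}
\E\exp\left(\frac{\est_k(W)-\act_k(W)}{32\,w_k}\right)\leq3.
\end{align}
Condition on $S_0$, which fixes the functions $\phi_c$. An agent of $T\setminus S_0$ has a given level of $J_j$ in $W$ with probability $\delta/3$, and the same holds for $D_T$. So $W$ and $D_T$ have the same product distribution. In mode $\star$, set $G=(\phi(W)-\phi_1(D_T))/w_\star$ and $G'=0$.

In a mode $k\in J_j$, condition also on $W$, which fixes $C=C_k(W)$. The agents of $T\setminus S_0$ with no level in $W$ remain independent. Each is as likely to be in $S_1$ as in $R$: before conditioning on $W$, being in $S_1$ with no level and being in $R$ both had probability $(1-\lambda\delta)/3$. Hence, $X=C\cap T_1$ and $Y=C\cap T\cap R$ have the same product distribution. Set
$$G=\frac{\phi(X\times\{k\})-\phi_1(Y\times\{k\})}{w_k}\qquad\text{and}\qquad G'=\frac{2}{\Lambda}\,(|Y|-2|X|).$$

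In every mode, $(\est_k-\act_k)/w_k=G+G'$. Lemma~\ref{lem:conc} gives $\Pr[G\geq t]\leq4e^{-t/8}$ for $t>0$, and so $\E[e^{G/16}]\leq5$. Moreover, $\E[e^{G'/16}]\leq1$. Indeed, each agent contributes a factor of the form $1+p\,(e^x+e^{-2x}-2)$ with $x=1/(8\Lambda)$ and $p\geq0$, and $e^x+e^{-2x}\leq2$ on $[0,1/4]$. The Cauchy--Schwarz inequality now gives (\ref{eq:moment}).

By Markov's inequality, except with probability $3\exp(-M/h^2)$ over the random sets, the expectation in (\ref{eq:moment}) over $W\sim\mu$ alone is at most $\exp(M/h^2)$. In that case, (\ref{eq:dv}) and $w_kM\leq B$ give (\ref{eq:pac}) for all $Q$. Since $M\geq h^8$, a union bound over stages, patterns, and modes leaves a failure probability below $1/h$.
\end{proof}

\paragraph{The policy.} For each plausible pattern $P$ that is not complete, choose a mode and a distribution by Lemma~\ref{lem:container}, and draw $W_P$ from that distribution, independently for different patterns. In mode $\star$, set $C_P=\emptyset$ and $A(P)=D$. In a mode $k\in J_j$, set
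$$C_P=C_k(W_P)\cap R\qquad\text{and}\qquad A(P)=\Big(C_P\setminus\bigcup_{P'}C_{P'}\Big)\times\{k\},$$
where $P'$ ranges over the proper prefixes of $P$. For patterns that are not plausible, set $A(P)=\emptyset$. The sets $R,D_0,\dots,D_{h-1}$ are disjoint from each other and from the sample, so $A$ is a policy that involves no sampled agent.

Fix random sets for which the conclusions of Lemma~\ref{lem:general} hold. The quantity $U_1(P)$ is the maximum of $w(K)+U_1(P,K)$ over $K\in\cK$ with agents in $T_1$. Using (\ref{eq:close}) twice, we get $\Gamma\geq\alpha U_0(P)-4B/h^2$. Together with Lemma~\ref{lem:container} and (\ref{eq:pac}), this shows that the chosen mode $k$ satisfies
\begin{align}\label{eq:step}
\E[\act_k(W_P)]\geq\alpha\cdot U_0(P)-37B/h^2.
\end{align}

For the analysis, we build a plausible pattern with agents in $T$ that follows $A$. Start from the empty pattern $P_0$. Given $P_{j-1}$, let $X_j$ be the restriction of $A(P_{j-1})$ to $T$. Take $K$ attaining $\phi_1(X_j)$, and set $K_j=K\cap X_j$ and $P_j=(P_{j-1},K_j)$.

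Let $x_j$ be the value of $\act_k(W_{P_{j-1}})$ in the mode chosen for $P_{j-1}$. Let $n_j=|T\cap C_{P_{j-1}}|$, and let $d_j=2w_kn_j/\Lambda$ be the term subtracted in $x_j$; both are zero in mode $\star$. Deletions do not decrease $b$, and removing one agent from a labeling decreases $\phi_1$ by at most $\bar w_j$. Thus,
$$w(K_j)+\alpha\cdot U_0(P_j)\geq\phi_1(X_j)\geq x_j+d_j-\bar w_j\sum_{t<j}n_t.$$
The prices of successive stages are separated by a factor of $\Lambda$, so $n_t\sum_{j>t}\bar w_j\leq d_t$ for every $t$. As $P_L$ is affordable, summing over $j$ gives
$$\val(A)\geq\sum_{j=1}^Lw(K_j)\geq\sum_{j=1}^L\big(x_j-\alpha\cdot U_0(P_j)\big).$$
The pattern $P_{j-1}$ depends only on the draws for shorter patterns, so (\ref{eq:step}) applies to $x_j$ conditionally on $P_{j-1}$. In expectation the sum telescopes, and we get $\E[\val(A)]\geq\alpha U_0(P_0)-37B/h$.

Finally, average over the random sets. The failure event of Lemma~\ref{lem:general} costs at most $B/h$. Also, $\E[U_0(P_0)]\geq V/4$, because $S_0$ contains each agent with probability $1/4$. This proves Lemma~\ref{lem:learn}.

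\subsection{Proving Theorem~\ref{thm:main}}\label{subsec:assemble}

\paragraph{A known target.} We first construct, for large $n$ and any $B>0$, a DSIC auction with revenue $\Omega(B/\log\log n)$ whenever $\OPT(T)\geq B$. For $0\leq t<\lfloor h/\lambda\rfloor$, let {\em block} $t$ consist of the levels $t\lambda,\dots,(t+1)\lambda-1$. The blocks cover all levels up to $h/2+1$. Run one of the following four auctions, chosen uniformly at random.
\begin{enumerate}
\item Visit the agents in a fixed order, offer each her favorite option at price $B$, and stop after the first sale.
\item Choose a level $k$ of block $0$ uniformly. Apply Lemma~\ref{lem:auction} to the schedule with the single stage $\{k\}$ and the policy that gives level $k$ to everyone.
\item Use the odd blocks as the schedule. Learn a policy by Lemma~\ref{lem:learn} and apply Lemma~\ref{lem:auction}.
\item Do the same with the even blocks other than block $0$.
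\end{enumerate}
All four are DSIC. In the last two, the sampled agents get utility zero whatever they report, and the other agents do not affect the policy.

If some valuation is not bounded, the first auction collects $B$. Otherwise, take an allocation $a$ attaining $\OPT(T)$, and note that $\pv_i(a_i)\leq B$ for $i\in T$. Discard the agents of $T$ with $\pv_i(a_i)<B/(2n)$, and round each remaining $\pv_i(a_i)$ down to a price $w_k$. The resulting levels are at most $h/2+1$, and the rounded values sum to at least $B/4$. So block $0$, the odd blocks, or the remaining even blocks carry weight at least $B/12$.

In the first case, let $V_k$ be the weight at level $k$. Since $B/w_k$ is an integer, the policy for level $k$ has value at least $\min\{V_k,B\}$. The second auction therefore collects at least $B/(12e\lambda)-2B/h$. In the other two cases, all prices involved are at most $B/2$. Deleting agents until the weight is at most $B$ shows that $V\geq B/12$ in Lemma~\ref{lem:learn}. The corresponding auction collects at least $\alpha B/(48e)-O(B/h)$. Both $\lambda$ and $1/\alpha$ are $O(\log h)$, so the revenue is $\Omega(B/\log\log n)$ in every case.

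\paragraph{An unknown target.} The final auction chooses between two procedures with equal probability.

The first visits the agents in decreasing order of $\max_o\pv_i(o)$. It offers each agent a fixed option attaining this maximum, at its predicted value, and sells to the first agent whose reported value is at least the price. Its revenue is at least $\max_{i\in T}\max_o\pv_i(o)\geq\OPT(T)/n$. This already proves the theorem when $n$ is below the absolute constant of Section~\ref{subsec:policies}, and for such $n$ we use it alone.

The second puts each agent in a set $S$ independently with probability $1/2$ and computes $B=\OPT(T\cap S)$ from the reports in $S$. If $B>0$, it replaces the agents of $S$ by dummies who have only the null option and runs the auction for target $B$. Both procedures are DSIC.

Let $y_1\geq y_2\geq\cdots$ be the terms of an optimal sum defining $\OPT(T)$. The first procedure collects at least $y_1$. The agents corresponding to $y_{2t-1}$ and $y_{2t}$ are separated by $S$ with probability $1/2$, in which case both sides receive at least $y_{2t}$. By the symmetry between $S$ and its complement,
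\begin{align*}
\E\big[B\cdot\mathbf{1}\{\OPT(T\setminus S)\geq B\}\big]&\geq\frac12\,\E\big[\min\{\OPT(T\cap S),\OPT(T\setminus S)\}\big]\\
&\geq\frac{y_2+y_4+\cdots}{4}\geq\frac{\OPT(T)-y_1}{8}.
\end{align*}
Hence, the second procedure collects $\Omega((\OPT(T)-y_1)/\log\log n)$. Averaging the two revenues proves Theorem~\ref{thm:main}.

\subsection{Applications of Theorem~\ref{thm:main}}\label{subsec:appl}
Scaling the predictions at random lets agents with inexact predictions contribute as well. Let $z_i$ be the minimum of $v_i(o)/\pv_i(o)$ over the options with $\pv_i(o)>0$, and let $z_i=1$ if there are none. The {\em error} $\eta_i$ is the smallest $\eta\geq1$ with $\pv_i/\eta\leq v_i\leq\eta\cdot\pv_i$ pointwise, or $\infty$ if no such $\eta$ exists. For a positive random variable $\sigma$, let $r(z)=\E[\sigma\cdot\mathbf{1}\{\sigma\leq z\}]$. This is the revenue of the random price $\sigma$ from a single buyer of value $z$.

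\begin{corollary}\label{cor:error}
In the setting of Theorem~\ref{thm:main}, for every distribution of $\sigma$ there is a DSIC auction with revenue at least
$$\frac{c}{\log\log n}\cdot\max_a\sum_ir(z_i)\cdot\pv_i(a_i).$$
In particular, one DSIC auction has, on every valuation profile, revenue at least
$$\frac{c}{12\log\log n}\cdot\max_a\sum_{i:\eta_i<\infty}\frac{v_i(a_i)}{\kappa_i\cdot(1+\ln\eta_i)^2},$$
where $\kappa_i=1$ if $v_i$ is a scalar multiple of $\pv_i$, and $\kappa_i=\eta_i^2$ otherwise.
\end{corollary}

\begin{proof}
Draw $\sigma$ and apply Theorem~\ref{thm:main} to the predictions $\sigma\cdot\pv_i$. The new prediction of agent $i$ is valid whenever $\sigma\leq z_i$. Fixing an allocation $a$ and taking the expectation over $\sigma$ gives the first bound.

For the second, let $\sigma$ have density $1/(2y(1+|\ln y|)^2)$ at $y>0$. Then
$$r(z)\geq\int_{z/2}^z\frac{\ud y}{2(1+|\ln y|)^2}\geq\frac{z}{12(1+|\ln z|)^2}.$$
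It remains to note that $|\ln z_i|\leq\ln\eta_i$ and $z_i\cdot\pv_i\geq v_i/\kappa_i$ whenever $\eta_i$ is finite.
\end{proof}

Thus, when predictions are right up to agent-specific scalars, the $\Omega((1+\ln\eta)^{-2})$ guarantee of \citet{CK24} extends agent by agent to all finite downward-closed environments, with an additional loss of $O(\log\log n)$.

\section{Two logarithmic lower bounds}\label{sec:lower}
We now show that neither the departure from welfare maximization nor the definition of validity can be dispensed with. Call an auction {\em welfare-based} if it only ever gives an agent nothing or her part of an allocation that maximizes the reported welfare.

\begin{theorem}\label{thm:lower}
For each of the following statements and all large $n$, there are an environment with $n$ agents and predictions for which the statement holds.
\begin{enumerate}
\item Every welfare-based DSIC auction has revenue $O(1/\log n)\cdot\OPT(T)$ on some profile with $\OPT(T)>0$.
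\item Every DSIC auction has revenue at most a $(1/\ln n)$-fraction of
$$\max_a\sum_i\pv_i(a_i)\cdot\mathbf{1}\{v_i(a_i)\geq\pv_i(a_i)\}$$
on some profile where this quantity is positive.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the standard equal-revenue distribution, given by $\Pr[t\geq z]=1/z$ for $z\in[1,H]$ and $\Pr[t>H]=0$. It has mean $1+\ln H$ and second moment at most $2H$. Suppose that an agent has value $t$ for each option in a fixed set and value zero otherwise. Fix the other reports, and let $x(t)$ be the probability that she gets such an option and $p(t)$ her expected payment. \citet[Lemma 2]{CK24} show that every DSIC auction satisfies
$$x(H)\geq\frac{p(H)}{H}+\int_1^H\frac{p(z)}{z^2}\ud z.$$
The right-hand side equals $\E[p(t)]$, so she pays at most $1$ in expectation.

For the first statement, take a combinatorial auction with $n-1$ items and let $H=\sqrt n$. Agent $i<n$ has prediction zero and an independent equal-revenue value $t_i$ for every bundle containing item $i$. Agent $n$ wants only the set of all items, at the exactly predicted value $V=(n-1)(\ln n)/4$. Hence, $\OPT(T)=V$. The sum $\sum_it_i$ has mean at least $2V$ and variance at most $2n^{3/2}$, so it exceeds $V$ with probability $1-O(1/\sqrt n)$. In that event, a welfare-based auction gives agent $n$ nothing of value and collects nothing from her. Its average revenue is at most $n-1+O(V/\sqrt n)=O(V/\log n)$.

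For the second statement, give each agent the non-null options $1,\dots,n$, with no constraints between agents. Option $k$ has predicted value $k$. Agent $i$ has the same value $t_i$ for all non-null options, drawn independently from the equal-revenue distribution with $H=n$. The stated benchmark is $\sum_i\lfloor t_i\rfloor$. Its mean is $n\sum_{k=1}^n1/k\geq n\ln n$, while the average revenue is at most $n$.
\end{proof}

\section{Conclusion}
In every finite downward-closed environment, an auction that is truthful in expectation can collect an $\Omega(1/\log\log n)$-fraction of the optimal predicted welfare of the agents with valid predictions, however wrong the other predictions are. The main open question is whether a constant fraction is possible. Our proof loses $\log\log n$ both in the planting probability $\tau$ and in the choice of one level per stage, so an improvement must address both. We also do not know whether the dependence on $\eta_i$ in Corollary~\ref{cor:error} can be made polylogarithmic for all errors. Finally, it would be interesting to obtain similar guarantees with universally truthful auctions, or in polynomial time for natural classes of valuations.

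\begin{thebibliography}{99}

\bibitem[Alweiss et~al.(2021)]{ALWZ21}
R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang. Improved bounds for the sunflower lemma. {\em Annals of Mathematics}, 194(3), 2021.

\bibitem[Arsenis et~al.(2020)]{ADK20}
M.~Arsenis, O.~Drosis, and R.~Kleinberg. Revenue monotonicity under misspecified bidders. In {\em WINE}, 2020.

\bibitem[Balcan et~al.(2023)]{BPS23}
M.-F.~Balcan, S.~Prasad, and T.~Sandholm. Bicriteria multidimensional mechanism design with side information. In {\em NeurIPS}, 2023. Extended version: arXiv:2302.14234.

\bibitem[Balogh et~al.(2015)]{BMS15}
J.~Balogh, R.~Morris, and W.~Samotij. Independent sets in hypergraphs. {\em Journal of the American Mathematical Society}, 28(3), 2015.

\bibitem[Caragiannis and Kalantzis(2024)]{CK24}
I.~Caragiannis and G.~Kalantzis. Randomized learning-augmented auctions with revenue guarantees. arXiv:2401.13384, 2024.

\bibitem[Cole et~al.(2013)]{CGG13}
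R.~Cole, V.~Gkatzelis, and G.~Goel. Mechanism design for fair division: Allocating divisible items without payments. In {\em EC}, 2013. arXiv:1212.1522.

\bibitem[Goldberg et~al.(2006)]{GHKSW06}
A.~V.~Goldberg, J.~D.~Hartline, A.~R.~Karlin, M.~Saks, and A.~Wright. Competitive auctions. {\em Games and Economic Behavior}, 55(2), 2006.

\bibitem[Ha and Hartline(2013)]{HH13}
B.~Q.~Ha and J.~D.~Hartline. Mechanism design via consensus estimates, cross checking, and profit extraction. {\em ACM Transactions on Economics and Computation}, 1(2), 2013.

\bibitem[Kalai and Vempala(2005)]{KV05}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. {\em Journal of Computer and System Sciences}, 71(3), 2005.

\bibitem[Lu et~al.(2024)]{LWZ24}
P.~Lu, Z.~Wan, and J.~Zhang. Competitive auctions with imperfect predictions. In {\em EC}, 2024. arXiv:2309.15414.

\bibitem[McAllester(1999)]{M99}
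D.~A.~McAllester. PAC-Bayesian model averaging. In {\em COLT}, 1999.

\bibitem[Micali and Valiant(2008)]{MV08}
S.~Micali and P.~Valiant. Revenue in truly combinatorial auctions and adversarial mechanism design. Technical report, MIT CSAIL, 2008.

\bibitem[Mulmuley et~al.(1987)]{MVV87}
K.~Mulmuley, U.~V.~Vazirani, and V.~V.~Vazirani. Matching is as easy as matrix inversion. {\em Combinatorica}, 7(1), 1987.

\bibitem[Park and Pham(2024)]{PP24}
J.~Park and H.~T.~Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. {\em Annals of Mathematics}, 199(3), 2024. arXiv:2204.10309.

\bibitem[Saxton and Thomason(2015)]{ST15}
D.~Saxton and A.~Thomason. Hypergraph containers. {\em Inventiones Mathematicae}, 201(3), 2015.

\bibitem[Sundar et~al.(2026)]{SSPS26}
M.~Sundar, A.~Sun, S.~Prasad, and D.~Sharma. Auctions with price predictions. arXiv:2609.38554, 2026.

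\bibitem[Talagrand(1995)]{T95}
M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. {\em Publications Math\'ematiques de l'IH\'ES}, 81, 1995.

\bibitem[Xu and Lu(2022)]{XL22}
C.~Xu and P.~Lu. Mechanism design with predictions. In {\em IJCAI}, 2022.

\end{thebibliography}

\end{document}
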